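# A Short Correctness Proof for Multi-player Equilibria Synthesis in Stopping Concurrent Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent stochastic games (CSGs) describe agents that pursue their own goals and act simultaneously in a random environment. Kwiatkowska, Norman, Parker and Santos synthesise equilibria for finite CSGs by value iteration, under a stopping assumption. Their correctness theorem says that sufficiently many iterations yield a subgame-perfect social welfare optimal $\varepsilon$-Nash equilibrium. We give a short, self-contained proof based on a one-step inequality for the error of the computed values. It uses no game trees, truncated objectives or convergence of values, allows rewards of either sign and gives a geometric error bound. We read the theorem as its original proof does: the profile plays the computed moves in reverse order, and welfare is optimal in each one-shot game that is solved. Two three-state examples show that the statement becomes false if welfare optimality is read globally, or if the profile repeats the moves of the last iteration forever.

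## 1 Introduction

Stochastic games are a standard model for systems, such as network protocols or teams of robots, whose behaviour depends on chance and on the decisions of several agents. When the agents have different goals, one looks for a Nash equilibrium (NE), and often for a social welfare optimal one (SWNE), which maximises the sum of the payoffs.

Kwiatkowska, Norman, Parker and Santos [7] address this task for CSGs with any number of coalitions. For infinite-horizon objectives, they assume that each objective is decided with probability 1 however the players behave. Their algorithm is a form of value iteration, in which every iteration selects an SWNE of a one-shot game in every state. Their main theorem [7, Theorem 1] states that, for each $\varepsilon>0$ and all sufficiently large $n$, the profile synthesised after $n$ iterations is a subgame-perfect $\varepsilon$-SWNE. Here *subgame-perfect* means that the equilibrium condition holds from every starting state.

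The proof in [7] passes through finite approximations of the game. It defines truncated objectives and argues that they converge uniformly over all profiles. It then unfolds the game into finite trees, relates payoffs in the trees to the truncated objectives, applies backward induction and transfers the resulting equilibrium back to the CSG.

In this paper, we work directly with the infinite-horizon payoffs. We measure the error $e_n$ of a player's $n$th computed value: how far the player can rise above it by deviating, or fall below it by complying. Conditioning on the first move gives
$$e_{n+1}\le Be_n,$$
where $B$ takes the largest one-step average in states where the objective is undecided, and is zero elsewhere. The stopping assumption forces every such sequence to zero, and the theorem follows. The same argument covers probabilities, rewards of either sign and minimisation. The only game-theoretic result needed is Nash's existence theorem, which makes the algorithm well defined.

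Two terms in the theorem, "$\varepsilon$-SWNE" and "synthesised profile", have no formal definition in [7]. We take their meaning from the proof given there (see Section 3) and, with that meaning, prove the whole theorem without further assumptions. In particular, welfare optimality is *local*, i.e., relative to the one-shot games solved. We do not prove optimality among all equilibria of the CSG, because that statement is false. Section 5 gives a counterexample. A second example refutes the memoryless reading of "synthesised profile", as well as the claim [7, Proposition 1] that the computed values converge.

**Related work.** The two-coalition versions of the theorem [6,8] are also proved using game trees. Approximating infinite-horizon equilibria by truncation goes back to Fudenberg and Levine [3]. Kearns, Mansour and Singh [5] show that value iteration with any equilibrium selection rule is exact for a finite horizon.

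The ingredients of our proof are known, and the contribution is to combine them so that the finite approximations are not needed. Lemma 1 is a classical fact about Markov decision processes (MDPs) in which all policies terminate [11,1], which we reprove. A corresponding tail bound for stopping games is [2, Lemma 4]. Comparing both the actual payoff and the best deviation payoff with a computed value is an idea from the sampling analysis in [5]. Brice, Henzinger and Thejaswini [2] also propagate this pair of payoffs one step at a time. For discounted MDPs, Scherrer and Lesner [10] bound the error of playing the iterates in reverse order by a similar recursion.

The phenomena behind our examples have been observed in other settings. Yan et al. [12] show, for finite horizons, that locally optimal equilibria can have arbitrarily poor welfare. Gan and Majumdar [4] show that truncation can destroy good equilibria. Value iteration is known to fail to converge for discounted games [5,13], and our second example adapts the two-state construction of Zinkevich, Greenwald and Littman [13].

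## 2 Preliminaries

Let $M=\{1,\dots,m\}$ be the set of players. A coalition acts as a single player in the coalition game of [7], so we work with that game throughout. For a tuple of strategies $\sigma$, we write $\sigma_{-i}[\sigma_i']$ for the result of replacing its $i$th entry by $\sigma_i'$. Inequalities between functions are pointwise.

**Definition 1 (Normal form game, NE and SWNE).** A *normal form game* (NFG) gives each player $i$ a finite non-empty action set $A_i$ and a utility function $u^i:A_1\times\cdots\times A_m\to\mathbb R$. A profile $\alpha$ consists of a distribution over each $A_i$. We identify it with the product distribution and write $u^i(\alpha)$ for the expected utility. It is an *NE* if $u^i(\alpha_{-i}[\alpha_i'])\le u^i(\alpha)$ for all $i$ and $\alpha_i'$. An *SWNE* is an NE that maximises $\sum_i u^i(\alpha)$ among all NE.

Every NFG has an NE [9]. The set of NE is compact, so an SWNE also exists.

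**Definition 2 (Concurrent stochastic game).** A *CSG* has a finite state set $S$ and, for each $s\in S$, a set of joint actions $A(s)=A_1(s)\times\cdots\times A_m(s)$, where each $A_i(s)$ is finite and non-empty. Each $a\in A(s)$ determines a distribution $\delta(s,a)$ over successor states.

A path is a sequence $s_0\xrightarrow{a_0}s_1\xrightarrow{a_1}\cdots$ with $a_k\in A(s_k)$ and $\delta(s_k,a_k)(s_{k+1})>0$. A strategy of player $i$ maps each finite path $\pi$ to a distribution over $A_i(\mathit{last}(\pi))$, where $\mathit{last}(\pi)$ is the final state of $\pi$. A profile $\sigma$ consists of one strategy per player, so $\sigma(s)$ is its first move from $s$. We write $\mathit{Prob}^\sigma_s$ and $\mathbb E^\sigma_s$ for probability and expectation over the infinite paths from $s$ under $\sigma$. An *objective* is a random variable on infinite paths.

**Definition 3 (Subgame-perfect $\varepsilon$-NE [7]).** A profile $\sigma$ is a *subgame-perfect $\varepsilon$-NE* for objectives $X_1,\dots,X_m$ if, for every state $s$, player $i$ and strategy $\sigma_i'$:
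$$\mathbb E^{\sigma}_s(X_i)\ \ge\ \mathbb E^{\sigma_{-i}[\sigma_i']}_s(X_i)-\varepsilon .$$

## 3 Value Iteration for Nash Formulae

We fix a CSG and a nonzero-sum formula $\theta$. This is a sum of $m$ until terms $\mathtt P[\phi_1^i\ \mathtt U\ \phi_2^i]$ or of $m$ expected reachability terms $\mathtt R^{r_i}[\mathtt F\,\phi^i]$. Probabilistic reachability is the case $\phi_1^i=\mathtt{true}$. Writing $\mathit{Sat}(\phi)$ for the set of states satisfying $\phi$, we describe the $i$th term by a set $T_i\subseteq S$, a step reward $r_i$ and a final payoff $g_i:T_i\to[-1,1]$.

- For an until term, $T_i=\mathit{Sat}(\neg\phi_1^i\vee\phi_2^i)$, $r_i=0$ and $g_i$ is the indicator of $\mathit{Sat}(\phi_2^i)$.
- For a reward term, $T_i=\mathit{Sat}(\phi^i)$, $r_i(s,a)\in\mathbb R$ is the state reward plus the action reward, and $g_i=0$.

Let $\tau_i=\inf\{k\mid s_k\in T_i\}$. In both cases, when $\tau_i$ is finite, the objective of player $i$ is
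$$X_i=\sum_{k<\tau_i}r_i(s_k,a_k)+g_i(s_{\tau_i}).$$
The remaining paths have probability 0 under the stopping assumption of [7], which we adopt throughout.

**Assumption 1.** *For every player $i$, state $s$ and profile $\sigma$, we have $\mathit{Prob}^\sigma_s(\tau_i<\infty)=1$.*

**Recording Decided Objectives.** The algorithm of [7] maintains the sets $D$ and $E$ of players whose goals have been achieved and missed, respectively. We regard these sets as part of the state. When play enters $T_i$ and $i\notin D\cup E$, player $i$ joins $D$ if its goal ($\phi_2^i$ or $\phi^i$) holds, and joins $E$ otherwise. An original state $s$ is identified with the triple obtained by entering $s$ with $D=E=\varnothing$.

In the enlarged game, $T_i$ consists of the triples $(s,D,E)$ with $i\in D\cup E$. For an until term, $g_i$ indicates whether $i\in D$. Since $D$ and $E$ are determined by the path, the strategies and payoffs from each original state are unchanged, and Assumption 1 still holds. From now on, $S$ denotes the enlarged, finite state set.

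**Computing Values.** Let $v_0^i$ equal $g_i$ on $T_i$ and $0$ elsewhere. For $n\ge1$ and $s\in S$, let $\mathsf N_n(s)$ be the NFG with joint actions $A(s)$ and utilities
$$
u^i_{n,s}(a)=\begin{cases}g_i(s)&\text{if }s\in T_i\\[2pt] r_i(s,a)+\sum_{s'}\delta(s,a)(s')\,v^i_{n-1}(s')&\text{otherwise.}\end{cases}\tag{1}
$$
The algorithm selects an SWNE $\alpha_n(s)$ of $\mathsf N_n(s)$, breaking ties arbitrarily, and sets $v_n^i(s)=u^i_{n,s}(\alpha_n(s))$. For an original state $s$, the vector $v_n(s)$ is the one denoted $\mathtt V(s,\theta,n)$ in [7].

**Strategy Synthesis.** The proof in [7] identifies the synthesised profile $\sigma^{n,\star}$, played from $s$, with the backward induction profile for the first $n$ steps from $s$. That profile plays $\alpha_n$, then $\alpha_{n-1}$, and so on. We allow any behaviour after these steps.

**Definition 4 (Synthesised profiles).** For $n\ge0$, let $\Sigma_n$ be the set of profiles $\sigma$ such that $\sigma(\pi)=\alpha_{n-k}(\mathit{last}(\pi))$ for every path $\pi$ with $k<n$ transitions.

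The welfare clause of [7, Theorem 1] is justified there solely by the selection of an SWNE in each NFG solved. This is the notion called local optimality in [12], and we record it as follows.

**Definition 5 (Subgame-perfect $\varepsilon$-SWNE, local sense).** A profile synthesised after $n$ iterations is a *subgame-perfect $\varepsilon$-SWNE* if it is a subgame-perfect $\varepsilon$-NE and, after every path $\pi$ with $k<n$ transitions, it plays an SWNE of $\mathsf N_{n-k}(\mathit{last}(\pi))$.

## 4 Correctness of the Algorithm

Fix a player $i$. For $f:S\to[0,\infty)$, define
$$
(Bf)(s)=\begin{cases}0&\text{if }s\in T_i\\[2pt] \max_{a\in A(s)}\sum_{s'}\delta(s,a)(s')\,f(s')&\text{otherwise.}\end{cases}
$$
The first lemma contains what we need from Assumption 1.

**Lemma 1.** *There is an integer $L\ge1$ such that every sequence of functions $f_n:S\to[0,\infty)$ with $f_{n+1}\le Bf_n$ satisfies $f_n\le2^{-\lfloor n/L\rfloor}\max f_0$.*

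*Proof.* The operator $B$ is monotone and continuous, and $B(cf)=cBf$ for $c\ge0$. Let $\mathbf 1$ be the constant function 1. Since $B\mathbf 1\le\mathbf 1$, the functions $B^n\mathbf 1$ decrease to a limit $q\ge0$ with $q=Bq$.

Suppose that $\max q>0$, and let $U$ be the set of states attaining this maximum. Then $U$ is disjoint from $T_i$. As $q=Bq$, each state in $U$ has a joint action under which the average of $q$ equals $\max q$, so all successors under that action lie in $U$. A profile playing these actions never reaches $T_i$ from $U$, contradicting Assumption 1.

Hence $q=0$ and, as $S$ is finite, $B^L\mathbf 1\le\frac12\mathbf 1$ for some $L\ge1$. Therefore $f_n\le(\max f_0)\,B^n\mathbf 1\le2^{-\lfloor n/L\rfloor}\max f_0$. ∎

Increasing $L$ preserves the lemma, so we use the same $L$ for all players.

Lemma 1 also shows that expected payoffs are bounded. The functions $p_n(s)=\sup_\sigma\mathit{Prob}^\sigma_s(\tau_i\ge n)$ satisfy $p_0=\mathbf 1$ and, by conditioning on the first transition, $p_{n+1}\le Bp_n$. Thus $\mathbb E^\sigma_s(\tau_i)\le\sum_{n\ge1}p_n(s)\le2L$. With $R=\max_{j,s,a}|r_j(s,a)|$, we obtain
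$$\mathbb E^\sigma_s(|X_i|)\le2LR+1\qquad\text{for all }\sigma\text{ and }s.\tag{2}$$

We can now define the error. Let $e_n(s)$ be the least non-negative number such that, for all $\sigma\in\Sigma_n$ and all strategies $\sigma_i'$:
$$
\mathbb E^{\sigma_{-i}[\sigma_i']}_s(X_i)-e_n(s)\ \le\ v_n^i(s)\ \le\ \mathbb E^\sigma_s(X_i)+e_n(s).\tag{3}
$$
By (2), this number is finite and $e_0\le K$, where $K=2LR+2$.

**Lemma 2.** *For all $n\ge0$, we have $e_{n+1}\le Be_n$.*

*Proof.* If $s\in T_i$, then $X_i=g_i(s)=v^i_{n+1}(s)$ on every path from $s$, so $e_{n+1}(s)=0$.

Let $s\notin T_i$ and write $u=u^i_{n+1,s}$. For a profile $\rho$, let $\rho^a$ be its continuation after joint action $a$ is played in $s$, i.e., $\rho^a(\pi)=\rho(s\xrightarrow{a}\pi)$. We condition on the first transition and subtract (1). The step rewards cancel, leaving
$$
\mathbb E^\rho_s(X_i)-u(\rho(s))=\sum_{a,s'}\rho(s)(a)\,\delta(s,a)(s')\,\Big[\mathbb E^{\rho^a}_{s'}(X_i)-v_n^i(s')\Big].\tag{4}
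$$
The average of $e_n(s')$ with the weights in (4) is at most $(Be_n)(s)$.

Now take $\sigma\in\Sigma_{n+1}$. Its first move is $\alpha_{n+1}(s)$, and from each successor $s'$ the continuation $\sigma^a$ behaves as a member of $\Sigma_n$. We apply (4) twice.

- Let $\rho=\sigma_{-i}[\sigma_i']$. Then $u(\rho(s))\le v^i_{n+1}(s)$, because $\alpha_{n+1}(s)$ is an NE. Since $\rho^a$ differs from $\sigma^a$ only for player $i$, each bracket is at most $e_n(s')$ by (3). Hence $\mathbb E^\rho_s(X_i)\le v^i_{n+1}(s)+(Be_n)(s)$.
- Let $\rho=\sigma$. Then $u(\rho(s))=v^i_{n+1}(s)$, and each bracket is at least $-e_n(s')$ by (3). Hence $\mathbb E^\sigma_s(X_i)\ge v^i_{n+1}(s)-(Be_n)(s)$.

Together these give $e_{n+1}(s)\le(Be_n)(s)$. ∎

**Theorem 1.** *Consider a finite CSG and an until or expected reachability nonzero-sum formula satisfying Assumption 1. For every $\varepsilon>0$ there is an $N$ such that, for all $n\ge N$, every $\sigma\in\Sigma_n$ is a subgame-perfect $\varepsilon$-SWNE in the sense of Definition 5. Moreover, from every state $s$:*

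1. *the expected payoff of each player $i$ under $\sigma$ is within $\varepsilon/(2m)$ of $v_n^i(s)$;*
2. *the welfare $\sum_i\mathbb E^\sigma_s(X_i)$ is at least $\sum_i u^i_{n,s}(\beta)-\varepsilon$ for every NE $\beta$ of $\mathsf N_n(s)$.*

*One can take $N=L\cdot\max\{1,\lceil\log_2(2mK/\varepsilon)\rceil\}$.*

*Proof.* For each player and all $n\ge N$, Lemmas 1 and 2 give
$$e_n\le K\,2^{-\lfloor n/L\rfloor}\le\varepsilon/(2m).$$
By (3), a deviation gains at most $2e_n(s)\le\varepsilon$, so $\sigma$ is a subgame-perfect $\varepsilon$-NE. Its first $n$ moves are SWNE by the choice of $\alpha_1,\dots,\alpha_n$, as Definition 5 requires. Taking $\sigma_i'=\sigma_i$ in (3) gives item 1. Summing item 1 over the players gives item 2, because $\sum_iv_n^i(s)$ is the largest welfare of an NE of $\mathsf N_n(s)$. ∎

**Social Cost.** For minimisation, the algorithm of [7] negates the utilities of each NFG before solving it, and negates the resulting values. This amounts to running the iteration above with $-r_i$ and $-g_i$. We made no assumption about their signs, so the social cost version of the theorem follows.

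## 5 Limits of the Guarantee

We now show that the readings in Definitions 4 and 5 cannot be replaced by the natural stronger ones. This section plays no part in the proof of Theorem 1. Both examples have two players, each maximising the expected reward collected before reaching an absorbing state $z$, and both satisfy Assumption 1. Every NFG that arises has a unique NE, so tie-breaking is irrelevant.

**Example 1 (Global welfare).** Fix $c>0$ and take states $s$, $t$ and $z$. The only choice belongs to player 1 in state $s$.

- In $s$, action *stop* gives rewards $(2,0)$ and leads to $z$. Action *go* gives $(0,0)$ and leads to $t$.
- In $t$, the rewards are $(1,c)$, and the next state is $t$ or $z$ with probability $1/2$ each.

By (1), $v_n(t)=(2-2^{1-n})\cdot(1,c)$, whose first entry is always below 2. Every iteration therefore selects *stop*, and for all $n\ge1$ the synthesised profile has welfare 2 from $s$.

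However, *go* yields expected payoffs $(2,2c)$. It gives both players their largest possible expected payoff from every state, so it is an exact subgame-perfect NE of maximal welfare. The synthesised profile falls short of it by $2c$, which is independent of $n$ and can be arbitrarily large. The theorem thus fails, even with an additive tolerance, if welfare is compared with that of all subgame-perfect NE, or all subgame-perfect $\varepsilon$-NE, of the CSG.

**Example 2 (Convergence and memoryless profiles).** Take states $s_1$, $s_2$ and $z$. In $s_i$, player $i$ chooses between *stop*, which leads to $z$, and *pass*, which leads to $s_{3-i}$ or $z$ with probability $1/2$ each.

- In $s_1$, the rewards are $(1,0)$ for *stop* and $(0,2)$ for *pass*.
- In $s_2$, the rewards are $(4,1)$ for *stop* and $(0,0)$ for *pass*.

In iteration $n$, passing has utilities $(0,2)+v_{n-1}(s_2)/2$ in $s_1$ and $v_{n-1}(s_1)/2$ in $s_2$. Starting from $v_0=0$, we obtain:

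| $n$ | $\alpha_n(s_1)$ | $v_n(s_1)$ | $\alpha_n(s_2)$ | $v_n(s_2)$ |
|---|---|---|---|---|
| 1 | stop | $(1,0)$ | stop | $(4,1)$ |
| 2 | pass | $(2,5/2)$ | stop | $(4,1)$ |
| 3 | pass | $(2,5/2)$ | pass | $(1,5/4)$ |
| 4 | stop | $(1,0)$ | pass | $(1,5/4)$ |
| 5 | stop | $(1,0)$ | stop | $(4,1)$ |

The iteration has period 4. Neither the values nor their sums converge, contrary to [7, Proposition 1].

Suppose next that the players use the moves $\alpha_n$ forever. Each of the four resulting profiles admits a profitable deviation.

- Under (stop, stop), player 1 improves from 1 to 2 in $s_1$ by passing.
- Under (pass, stop), player 2 improves from 1 to $5/4$ in $s_2$ by passing once.
- Under (pass, pass), player 1 improves from 0 to 1 in $s_1$ by stopping.
- Under (stop, pass), player 2 improves from 0 to 1 in $s_2$ by stopping.

Hence, for $\varepsilon<1/4$, no iteration yields a subgame-perfect $\varepsilon$-NE in this way. Theorem 1 still applies to the profiles in $\Sigma_n$.

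## 6 Conclusions

We have derived the correctness theorem of [7], under its stopping assumption and in the sense used in its original proof, from a one-step error inequality and an elementary decay lemma. The argument also gives a geometric bound on the error. The guarantee holds from every starting state, for profiles that count steps, with welfare optimised locally. The examples show that the algorithm does not in general provide global welfare optimality, convergent values or an equilibrium from its last iterate alone. Global optimisation calls for other methods, such as propagating sets of payoff vectors [2,4].
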